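# Normal cone residuals and minimax simultaneous confidence bands for arbitrary transformations of pointwise moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The functional delta method gives simultaneous confidence bands for $H(\theta(s))$ when $H$ is smooth and its gradient does not vanish. We treat every transformation $H$, without assuming differentiability or continuity. Here $\theta(s)$ is a vector of pointwise moments of i.i.d. Hölder continuous processes, with sufficiently integrable Hölder norm and nonsingular pointwise covariance of the moments. Replacing the gradient by the normal cones of the level sets of $H$, we obtain residuals that calibrate asymptotically valid simultaneous confidence sets. Validity is uniform in $H$ and over bounded classes of distributions. For domains without isolated points we prove two sharpness results in this nonparametric model. The least favourable limit of the maximal minimum distance statistic is always the supremum of an explicit Gaussian field. The same field gives the exact local asymptotic minimax constant, among all procedures, for covering the true values while excluding false ones. As an application we obtain asymptotically exact bands for $R^2$ processes, for which the coverage of delta method bands can tend to zero.

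## 1 Introduction

Working in the Banach space $C(S)$ of continuous functions allows statements about functional data to be localized in the domain $S$ [14]. It underlies simultaneous confidence bands (SCBs) for the mean [13, 29] and confidence regions for excursion sets [25]. Telschow, Davenport and Schwartzman [27] extended SCBs to nonlinear parameters $H(\theta(s))$, where $\theta(s)$ is a vector of pointwise moments. Their functional delta residuals are moment residuals multiplied by the estimated gradient of $H$, and they cover Cohen's $d$, skewness and kurtosis.

That construction needs a nonvanishing gradient, which many targets lack. An example is the $R^2$ process of a linear model, proposed in [27] for future work. Its gradient vanishes wherever there is no effect. Ratios have poles, maxima have kinks, and a map that labels each location by its strongest condition is discontinuous. The failure can be complete: Proposition 2 shows that a single sign change of a regression coefficient drives the coverage of the delta method band for $R^2$ to zero.

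For finite-dimensional parameters such problems have been treated class by class. Likelihood ratio limits at a fixed singularity are described by tangent cones [11, 15]. There are directional and second-order delta methods [16, 17, 18, 9]. Uniformly valid procedures have been obtained from curvature bounds [2], from calibrated projection [19], and recently for vanishing gradients [4]. For functional parameters, limit theorems at a fixed signal are known for excursion sets and several combinations of them [25, 7, 21, 22, 28]. We know of no result that identifies the least favourable limit, or the best attainable precision, for a general transformation.

This article gives both. Let $G$ be the Gaussian limit of the sample moments and $\Sigma(s)$ its pointwise covariance, assumed nonsingular. Let $\mathcal N$ consist of the pairs $(s,v)$ such that $v$ is a limit of unit normals to level sets of $H$ at points approaching $\theta(s)$. Everything is governed by the field
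$$Z(s,v)=\frac{\langle v,G(s)\rangle}{(v^T\Sigma(s)v)^{1/2}},\qquad (s,v)\in\mathcal N .$$
We assume i.i.d. Hölder continuous processes whose Hölder norm has slightly more moments than in [27], and nothing about $H$. Theorem 2 shows that the positive part of $\sup_{\mathcal N}Z$ is the least favourable limit of the maximal minimum distance statistic. Theorem 3 shows that a multiplier bootstrap gives valid confidence sets, uniformly in $H$ and over bounded classes of laws. Our main result, Theorem 4, concerns all procedures. The best locally uniform asymptotic probability of covering every true value, while excluding every value more than $r$ standard errors away, is exactly
$$\mathbb P\Big(\sup_{\mathcal N}|Z|\le r/2\Big).$$

The lower bounds in Theorems 2 and 4 require that $S$ has no isolated points and that the model is the full Hölder class. They rest on a feature of functional data. A single parameter occupies one position relative to a singularity of $H$. A function can visit many positions within a small part of $S$, over which the noise is nearly constant. The worst case over positions therefore moves inside the probability, where it can be computed.

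Several ingredients are borrowed. Projecting an ellipsoid goes back to Scheffé. Restricting a worst case to a shrinking neighbourhood of the estimate follows [6, 3]. Normal cones and mean value inequalities come from variational analysis [24, 12]. Gaussian fields indexed by locations and cones appear in [26], and the Bayes step of our minimax bound is the Hájek–Le Cam argument, used for confidence sets in [5].

Section 2 introduces the residuals for a general estimator. Section 3 specializes to moment-based statistics and contains the main results with their proofs. Section 4 treats examples, and Section 5 discusses limitations. Two auxiliary lemmas are proved in the appendix.

## 2 Normal Cone Residuals

Throughout, $S\subset\mathbb R^D$ is compact, $\mathbb S$ is the unit sphere of $\mathbb R^K$, and $\rightsquigarrow$ denotes weak convergence. For a positive definite matrix $\Sigma$ put
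$$|w|_\Sigma=(w^T\Sigma^{-1}w)^{1/2},\qquad d_\Sigma(y,M)=\inf_{z\in M}|y-z|_\Sigma .$$
If an event is not evidently measurable, upper bounds refer to outer probability and lower bounds to inner probability.

A *transformation* $H$ assigns to each $y\in\mathbb R^K$ a subset $H(y)$ of some label set. An ordinary function gives singletons on its domain and the empty set elsewhere. The *level sets* are $M_h=\{y:h\in H(y)\}$, and we discard labels for which $M_h$ is empty. Thus $H$ is an arbitrary family of hypotheses about $y$.

Let $\hat\theta_N\in C(S,\mathbb R^K)$ estimate $\theta\in C(S,\mathbb R^K)$. Let $R_1,\dots,R_N$ be continuous residual processes, and put $\hat\Sigma_N(s)=N^{-1}\sum_iR_i(s)R_i(s)^T$. We consider the confidence sets
$$C_N(s;q)=\big\{h:\ \sqrt N\,d_{\hat\Sigma_N(s)}(\hat\theta_N(s),M_h)\le q\big\}.\tag{1}$$
For continuous real $H$, this is the interval between the minimum and the maximum of $H$ over an ellipsoid centred at $\hat\theta_N(s)$, provided the ellipsoid lies in the domain of $H$. We have $H(\theta(s))\subset C_N(s;q)$ for all $s$ exactly when $T_N\le q$, where
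$$T_N=\sup_{s\in S}\ \sup_{h\in H(\theta(s))}\sqrt N\,d_{\hat\Sigma_N(s)}(\hat\theta_N(s),M_h)$$
and an empty supremum is $0$.

To see how $q$ should be chosen, suppose first that $H$ is smooth with nonvanishing gradient. After standardization, the delta residuals $\langle\nabla H(\hat\theta_N(s)),R_i(s)\rangle$ depend on $H$ only through the direction of its gradient. That direction is normal to a level set, and normals can be defined for any set.

**Definition 1.** A vector $v\in\mathbb S$ is a *normal* of $M\subset\mathbb R^K$ at $z\in\operatorname{cl}M$ if $\langle v,y-z\rangle\le o(|y-z|)$ as $y\to z$ in $M$. Let $\mathcal V$ be the set of pairs $(z,v)$ such that $v$ is a normal of some $M_h$ at $z$. For $\rho>0$ define
$$\mathcal N_\rho(\theta)=\{(s,v):(z,v)\in\mathcal V\text{ for some }z\text{ with }|z-\theta(s)|<\rho\},$$
$$\mathcal N(\theta)=\{(s,v):(\theta(s),v)\in\operatorname{cl}\mathcal V\}.$$

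The compact sets $\operatorname{cl}\mathcal N_\rho(\theta)$ decrease to $\mathcal N(\theta)$ as $\rho\downarrow0$. Hence every neighbourhood of $\mathcal N(\theta)$ contains $\mathcal N_\rho(\theta)$ for small $\rho$. The next lemma replaces the Taylor expansion of the delta method.

**Lemma 1.** *Let $M\subset\mathbb R^K$ be nonempty.*

*(a) For all $y,w\in\mathbb R^K$ and positive definite $\Sigma$,*
$$d_\Sigma(y+w,M)-d_\Sigma(y,M)\le 0\vee\sup_v\frac{\langle v,w\rangle}{(v^T\Sigma v)^{1/2}},$$
*where $v$ ranges over the normals of $M$ at points $z$ with $|z-y|_\Sigma\le d_\Sigma(y,M)+2|w|_\Sigma$.*

*(b) If $v$ is a normal of $M$ at $z$ and $z_N=z+o(N^{-1/2})$, then*
$$\sqrt N\,d_\Sigma(z_N+N^{-1/2}w,M)\ge\frac{\langle v,w\rangle}{(v^T\Sigma v)^{1/2}}-o(1),$$
*uniformly for $w$ in bounded sets and $\Sigma$ in compact sets of positive definite matrices.*

*Proof.* For (a), a linear change of variables reduces the claim to $\Sigma=I$. The function $f(t)=d_I(y+tw,M)$ is Lipschitz. Let it be differentiable at $t\in(0,1)$. If $f(t)=0$, then $f'(t)=0$. Otherwise let $z\in\operatorname{cl}M$ be nearest to $y+tw$, and put $v=(y+tw-z)/f(t)$. For $x\in M$, expanding $|y+tw-x|^2\ge f(t)^2$ gives $\langle v,x-z\rangle\le|x-z|^2/(2f(t))$. So $v$ is a normal at $z$, and $|z-y|\le f(0)+2|w|$. Moreover $f(t')\le|y+t'w-z|$ with equality at $t'=t$, whence $f'(t)=\langle v,w\rangle$. Integrating over $t$ proves (a).

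For (b), let $y_N\in\operatorname{cl}M$ be nearest to $z_N+N^{-1/2}w$. Then $y_N-z=O(N^{-1/2})$, so $\langle v,y_N-z\rangle\le o(N^{-1/2})$. Apply the inequality $|x|_\Sigma\ge\langle v,x\rangle/(v^T\Sigma v)^{1/2}$ to $x=z_N+N^{-1/2}w-y_N$. ∎

We define the *normal cone residuals* on $S\times\mathbb S$ by
$$\tilde R_i(s,v)=\frac{\langle v,R_i(s)\rangle}{(v^T\hat\Sigma_N(s)v)^{1/2}} .$$
Let $g_1,\dots,g_N$ be standard normal multipliers, independent of each other and of the data, and put
$$Z_N^g=\frac1{\sqrt N}\sum_{i=1}^Ng_i\tilde R_i,\qquad Z_N(s,v)=\frac{\sqrt N\langle v,\hat\theta_N(s)-\theta(s)\rangle}{(v^T\hat\Sigma_N(s)v)^{1/2}}.$$
For $A\subset S\times\mathbb S$ write $\Lambda_A(f)=0\vee\sup_Af$. Given a level $\alpha$ and a radius $\rho$, the critical value $\hat q$ is the conditional $(1-\alpha)$-quantile of $\Lambda_{\mathcal N_\rho(\hat\theta_N)}(Z_N^g)$ given the data. We measure the estimation error by
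$$e_N=\max_s\lambda_{\max}(\hat\Sigma_N(s))^{1/2}\,|\hat\theta_N(s)-\theta(s)|_{\hat\Sigma_N(s)} .$$
If some $\hat\Sigma_N(s)$ is singular, we report all labels and set $T_N=0$, $Z_N=Z_N^g=0$ and $e_N=\infty$.

**Theorem 1.** *Let $Z$ be any continuous random field on $S\times\mathbb S$, and define*
$$\Delta_N=\sup_{A,\,u\ge0}\big|\mathbb P(\Lambda_A(Z_N)\le u)-\mathbb P(\Lambda_A(Z)\le u)\big| .$$
*Define $\hat\Delta_N$ in the same way, with the conditional law of $Z_N^g$ in place of the law of $Z_N$. Then, for every transformation $H$, all $N$ and $\rho>0$, and $0<\varepsilon<1-\alpha$,*
$$\mathbb P(T_N>\hat q)\le\alpha+\Delta_N+\varepsilon+\mathbb P(\hat\Delta_N>\varepsilon)+\mathbb P(e_N\ge\rho/3).$$

*Proof.* Put $A=\mathcal N_{2\rho/3}(\theta)$, a nonrandom set. Suppose $e_N<\rho/3$. Apply Lemma 1(a) with $y=\theta(s)\in M_h$ and $w=\hat\theta_N(s)-\theta(s)$. The points $z$ that occur satisfy $|z-\theta(s)|\le2e_N$, and $|w|\le e_N$. Therefore
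$$T_N\le\Lambda_A(Z_N)\qquad\text{and}\qquad A\subset\mathcal N_\rho(\hat\theta_N).\tag{2}$$
Let $u_0$ be the $(1-\alpha-\varepsilon)$-quantile of $\Lambda_A(Z)$. If also $\hat\Delta_N\le\varepsilon$, the inclusion in (2) gives $\hat q\ge u_0$. Finally, $\mathbb P(\Lambda_A(Z_N)\le u_0)\ge1-\alpha-\varepsilon-\Delta_N$. ∎

**Remark 1.** The bound does not involve $H$. It concerns only studentized linear functionals of $\hat\theta_N$, so it also applies to transformations that depend on $N$.

## 3 Normal Cone Residuals for Moment-based Statistics

Let $X_1,\dots,X_N$ be i.i.d. copies of a process $X\in C(S,\mathbb R^d)$ with law $P$. Let $m:\mathbb R^d\to\mathbb R^K$ be a vector of nonconstant monomials of degree at most $\ell$. Put $Y_i(s)=m(X_i(s))$ and
$$\theta_P(s)=\mathbb E\,Y_1(s),\qquad \mathfrak c_P(s,s')=\operatorname{Cov}[Y_1(s),Y_1(s')],\qquad \Sigma_P(s)=\mathfrak c_P(s,s).$$
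We take $\hat\theta_N=N^{-1}\sum_iY_i$ and $R_i=Y_i-\hat\theta_N$. The case $d=1$ is the setting of [27].

Fix $\gamma\in(0,1]$ and $p>2\ell$. Write $\|x\|_\gamma=\|x\|_\infty+[x]_\gamma$, where $[x]_\gamma$ is the Hölder seminorm.

**Definition 2.** The model $\mathcal P$ consists of all laws with $\mathbb E_P\|X\|_\gamma^p<\infty$ and $\Sigma_P(s)$ positive definite for all $s$. The subclass $\mathcal P(B)$ is defined by $\mathbb E_P\|X\|_\gamma^p\le B$ and $\min_s\lambda_{\min}(\Sigma_P(s))\ge1/B$. For $P\in\mathcal P$ we write $P_N\to P$ if $P_N$ converges weakly to $P$ on $C(S,\mathbb R^d)$ and $\sup_N\mathbb E_{P_N}\|X\|^p_\gamma<\infty$.

Along such a sequence the $N$th sample is drawn from $P_N$, and $T_N$, $Z_N$ and $e_N$ refer to the parameter $\theta_N=\theta_{P_N}$. Let $G_P$ be the centred continuous Gaussian field with covariance $\mathfrak c_P$. Put
$$Z_P(s,v)=\frac{\langle v,G_P(s)\rangle}{(v^T\Sigma_P(s)v)^{1/2}},\qquad \mathcal N=\mathcal N(\theta_P),\qquad \Lambda=\Lambda_{\mathcal N}(Z_P),\qquad \Lambda^\pm=\Lambda_{\mathcal N}(|Z_P|).$$

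We use the following anti-concentration inequality [10, Theorem 2.1]. A separable centred Gaussian process $Z$ with unit variances and finite supremum satisfies
$$\mathbb P(|\sup Z-u|\le\varepsilon)\le4\varepsilon\,(\mathbb E\sup Z+1)\quad\text{for all }u.\tag{3}$$
Hence the distribution functions of $\Lambda$ and $\Lambda^\pm$ are continuous on $(0,\infty)$. They are also log-concave, because Gaussian measures are log-concave. They are therefore strictly increasing wherever their value lies in $(0,1)$.

### 3.1 A Uniform Functional Central Limit Theorem

**Lemma 2.** *Let $P_N\to P$. Then:*

*(a) $\theta_N\to\theta_P$ and $\mathfrak c_{P_N}\to\mathfrak c_P$ uniformly.*

*(b) $\sqrt N(\hat\theta_N-\theta_N)\rightsquigarrow G_P$, and $\hat\Sigma_N\to\Sigma_P$ uniformly in probability. In particular $e_N=O_P(N^{-1/2})$ and $Z_N\rightsquigarrow Z_P$ in $C(S\times\mathbb S)$.*

*(c) With $Z=Z_P$, we have $\Delta_N\to0$ and $\hat\Delta_N\to0$ in probability.*

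*Moreover, every sequence in $\mathcal P(B)$ has a subsequence that converges to an element of $\mathcal P(B)$.*

*Proof.* We have $\|Y_1\|_\gamma\le c(1+\|X_1\|_\gamma)^\ell$, so $\|Y_1\|_\gamma$ has bounded moments of order $p/\ell>2$. Uniform integrability gives (a) pointwise, and equicontinuity makes the convergence uniform.

The weak convergence in (b) is the Jain–Marcus theorem for triangular arrays [30, Example 2.11.13]. It requires convergent covariances, Hölder constants bounded in $L^2$ and Lindeberg's condition for the norms, all of which hold. By the weak law for uniformly integrable arrays, the empirical covariance function converges pointwise, and $L_N^2=N^{-1}\sum_i\|Y_i\|_\gamma^2$ is bounded by a constant with probability tending to one. Equicontinuity again gives uniform convergence.

Given the data, $N^{-1/2}\sum_ig_iR_i$ is Gaussian with the empirical covariance. Its increments have $L^2$-norm at most $L_N|s-s'|^\gamma$. Dudley's entropy bound gives tightness, so the conditional law of $Z_N^g$ converges weakly to that of $Z_P$, in probability. The maps $f\mapsto\sup_Af$ are all 1-Lipschitz. By (3), a Prokhorov distance $\pi$ from $Z_P$ therefore yields a Kolmogorov distance of at most $\pi+4\pi(\mathbb E\|Z_P\|_\infty+1)$, for every $A$. This proves (c).

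Finally, Hölder balls are compact in $C(S,\mathbb R^d)$, so $\mathcal P(B)$ is tight. It is closed by the lower semicontinuity of $\|\cdot\|_\gamma$ and the argument for (a). ∎

### 3.2 The Least Favourable Limit

Both lower bounds rest on one construction. It makes the process constant near finitely many locations. Within these flat regions it then places the parameter exactly on prescribed level sets.

**Lemma 3.** *Assume that $S$ has no isolated points, and let $P\in\mathcal P$. Fix $(s_j,v_j)\in\mathcal N$ for $j=1,\dots,J$, a bounded measurable $f:C(S,\mathbb R^d)\to\mathbb R^L$ with $\mathbb E_Pf(X)=0$, a finite set $\mathcal T\subset\mathbb R^L$, and $\varepsilon>0$. Put*
$$W_j=\frac{\langle v_j,m(X(s_j))-\theta_P(s_j)\rangle}{(v_j^T\Sigma_P(s_j)v_j)^{1/2}},\qquad b_j=\mathbb E_P[W_jf(X)].$$
*There are labels $h_j$, normals $v_j'$ of $M_{h_j}$ at points $z_j$, locations $s_{j,t}\in S$ for $t\in\mathcal T$, and measurable maps $\Psi_N$ of $C(S,\mathbb R^d)$ into itself, with the following properties. The pair $(s_{j,t},v_j')$ is within $\varepsilon$ of $(s_j,v_j)$. Let $Q_{N,t}$ be the law of $\Psi_N(X)$ when $X$ has density $1+N^{-1/2}\langle t,f\rangle$ with respect to $P$, and write $\theta_{N,t}$ and $\Sigma_{N,t}$ for its parameters. Then, for large $N$ and all $j$ and $t,t'\in\mathcal T$:*

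*(i) $Q_{N,t}\in\mathcal P$ is within Prokhorov distance $\varepsilon$ of $P$, and $\mathbb E_{Q_{N,t}}\|X\|_\gamma^p\le\mathbb E_P\|X\|_\gamma^p+\varepsilon$;*

*(ii) $\theta_{N,t}(s_{j,t})\in M_{h_j}$ and $\theta_{N,t}(s_{j,t})=z_j+o(N^{-1/2})$;*

*(iii) $\sqrt N\,d_{\Sigma_{N,t'}(s_{j,t})}\big(\theta_{N,t'}(s_{j,t}),M_{h_j}\big)\ge\langle b_j,t'-t\rangle-\varepsilon$.*

*Proof.* *Step 1: flattening.* Fix $\sigma\in S$ and $\delta\in(0,1)$. Let $\chi(s)$ be $\log(\delta/|s-\sigma|)/\log(1/\delta)$, truncated to $[0,1]$. Put $\tilde x(s)=(1-\chi(s))x(s)+\chi(s)x(\sigma)$. Then $\tilde x(s)=x(\sigma)$ for $|s-\sigma|\le\delta^2$. Also $\|\tilde x\|_\infty\le\|x\|_\infty$ and $\|\tilde x-x\|_\infty\le\delta^\gamma[x]_\gamma$. We have
$$\tilde x(s)-\tilde x(s')=(1-\chi(s'))(x(s)-x(s'))+(\chi(s)-\chi(s'))(x(\sigma)-x(s)).$$
The last term vanishes if $s=\sigma$. If $0<|s-\sigma|\le|s'-\sigma|$, the inequality $\log(1+a)\le a^\gamma/\gamma$ gives
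$$|\chi(s)-\chi(s')|\le\frac{|s-s'|^\gamma}{\gamma\log(1/\delta)\,|s-\sigma|^\gamma}.$$
Hence $[\tilde x]_\gamma\le\{1+1/(\gamma\log(1/\delta))\}[x]_\gamma$.

Apply this operation at each distinct point among $s_1,\dots,s_J$, and call the result $\tilde x$ again. For any given $\varepsilon'>0$ we can take $\delta$ so small that the supports are disjoint, $\delta^2<\varepsilon'$, $\|\tilde x\|_\gamma\le(1+\varepsilon')\|x\|_\gamma$ and $\|\tilde x-x\|_\infty\le\varepsilon'\|x\|_\gamma$.

No $s_j$ is isolated. We may therefore choose pairwise distinct points $s_{j,t}\in S$ with $|s_{j,t}-s_j|\le\delta^2$. Let $\psi_{j,t}$ be Lipschitz functions that equal one at $s_{j,t}$ and vanish at the other chosen points.

*Step 2: moving the moments.* Let $\mathrm dm$ be the $K\times d$ Jacobian of $m$, and put $\varphi=\mathrm dm^T/(1+\|\mathrm dm\|)$. With $\xi_j=X(s_j)$ and $u\in\mathbb R^K$, set $m_j(u)=m(\xi_j+\varphi(\xi_j)u)$ and
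$$F_j(u)=\mathbb E_P\,m_j(u),\qquad B_j(u)=\mathbb E_P[m_j(u)f(X)^T],\qquad \Sigma_j(u)=\operatorname{Cov}_P[m_j(u)].$$
These are polynomials in $u$, and $F_j(0)=\theta_P(s_j)$.

The derivative of $F_j$ at $0$ is $\mathbb E_P[\mathrm dm\,\mathrm dm^T/(1+\|\mathrm dm\|)]$, with $\mathrm dm$ evaluated at $\xi_j$. It is invertible. Indeed, suppose $a^T\mathrm dm(\xi_j)=0$ almost surely. Multiplying by $\xi_j$ and using Euler's identity gives $\sum_ka_k\deg(m_k)\,m_k(\xi_j)=0$ almost surely, where $m_k$ now denotes the $k$th monomial. Since $\Sigma_P(s_j)$ is positive definite, $a=0$. So $F_j$ has a smooth local inverse.

By the definition of $\mathcal N$, there are $(z_j,v_j')\in\mathcal V$ arbitrarily close to $(\theta_P(s_j),v_j)$. Let $h_j$ be a corresponding label, and put $u_j=F_j^{-1}(z_j)$. We take these pairs within $\varepsilon'$ of their targets, and so close that $\sum_{j,t}|u_j|\,\|\psi_{j,t}\|_\gamma<\varepsilon'$ and
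$$\left|\frac{\langle v_j',B_j(u_j)(t'-t)\rangle}{(v_j'^T\Sigma_j(u_j)v_j')^{1/2}}-\langle b_j,t'-t\rangle\right|\le\frac\varepsilon2\qquad(t,t'\in\mathcal T).\tag{4}$$
This is possible because the left side vanishes at $u_j=0$, $v_j'=v_j$.

*Step 3: exact placement.* Since $z_j\in\operatorname{cl}M_{h_j}$, there are $z_{j,N}\in M_{h_j}$ with $z_{j,N}=z_j+o(N^{-1/2})$. By the implicit function theorem there are $u_{j,t,N}\to u_j$ with
$$F_j(u_{j,t,N})+N^{-1/2}B_j(u_{j,t,N})\,t=z_{j,N}.$$
Define
$$\Psi_N(x)=\tilde x+\sum_{j,t}\psi_{j,t}\,\varphi(x(s_j))\,u_{j,t,N}.$$
Then $m(\Psi_N(X)(s_{j,t}))=m_j(u_{j,t,N})$. Consequently
$$\theta_{N,t'}(s_{j,t})=z_{j,N}+N^{-1/2}B_j(u_{j,t,N})(t'-t),\qquad \Sigma_{N,t'}(s_{j,t})\to\Sigma_j(u_j).$$
Taking $t'=t$ gives (ii). Lemma 1(b) and (4) give (iii).

For large $N$ we have $\|\Psi_N(x)\|_\gamma\le(1+\varepsilon')\|x\|_\gamma+\varepsilon'$ and $\|\Psi_N(x)-x\|_\infty\le\varepsilon'(1+\|x\|_\gamma)$. The densities tend to one uniformly. So (i) holds if $\varepsilon'$ is small enough, with membership in $\mathcal P$ following from Lemma 2(a). ∎

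Let $\mathcal N^0\subset\mathcal N$ be the set of $(s,v)$ such that $v$ is a normal at $\theta_P(s)$ of a level set containing $\theta_P(s)$.

**Theorem 2.** *Let $H$ be any transformation and $P\in\mathcal P$.*

*(a) For every sequence $P_N\to P$, we have $T_N\le\Lambda_{\mathcal N}(Z_N)+o_P(1)$ and $\Lambda_{\mathcal N}(Z_N)\rightsquigarrow\Lambda$.*

*(b) If $S$ has no isolated points, there is a sequence $P_N\to P$ along which $T_N\rightsquigarrow\Lambda$. It can be chosen with $\limsup_N\mathbb E_{P_N}\|X\|_\gamma^p\le\mathbb E_P\|X\|_\gamma^p$.*

*(c) If $\mathcal N^0$ is dense in $\mathcal N$, then $T_N\rightsquigarrow\Lambda$ under $P$ itself.*

*Proof.* (a) Fix $\rho>0$. By (2) and Lemma 2, $T_N\le\Lambda_{\mathcal N_\rho(\theta_P)}(Z_N)$ with probability tending to one. For small $\rho$, the set $\mathcal N_\rho(\theta_P)$ lies in any prescribed neighbourhood of $\mathcal N$. The claim follows because $Z_N\rightsquigarrow Z_P$, which makes $Z_N$ asymptotically equicontinuous. If $\mathcal N$ is empty, this also proves (b) and (c), so assume it is not.

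(b) For $k\in\mathbb N$, apply Lemma 3 to a finite $1/k$-net of $\mathcal N$, with $f=0$, $\mathcal T=\{0\}$ and $\varepsilon=1/k$. This gives laws $Q_N^k$ and a set $A_k=\{(s_{j,0},v_j')\}_j$ within Hausdorff distance $2/k$ of $\mathcal N$.

By Lemma 3(ii) and Lemma 1(b), there are increasing integers $N_k$ such that the following holds under $Q^k_N$ for $N\ge N_k$. Property (i) is satisfied, and
$$T_N\ge\Lambda_{A_k}(Z_N)-1/k$$
whenever $\sqrt N\|\hat\theta_N-\theta_{Q_N^k}\|_\infty\le k$ and all eigenvalues of $\hat\Sigma_N$ lie in $[1/k,k]$.

Put $P_N=Q_N^k$ for $N_k\le N<N_{k+1}$, and $P_N=P$ for $N<N_1$. Then $P_N\to P$ with the stated moment bound. Lemma 2 and equicontinuity give $T_N\ge\Lambda_{\mathcal N}(Z_N)-o_P(1)$. Together with (a) this proves (b).

(c) Lemma 1(b) gives $T_N\ge Z_N(s,v)-o_P(1)$ for each $(s,v)\in\mathcal N^0$. Use finite nets of $\mathcal N$ taken from $\mathcal N^0$, and apply (a). ∎

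**Remark 2.** The assumption on $S$ in (b) cannot be dropped. Let $S$ be one point, $K=1$, $\theta_P=0$, and let $H$ be the indicator of $[0,\infty)$. Every limit of $T_N$ is then stochastically dominated by the positive part of a standard normal variable, whereas $\Lambda$ is its absolute value.

### 3.3 Simultaneous Confidence Bands

From now on $0<\alpha<1/2$. The critical value $\hat q$ is computed with nonrandom radii satisfying $\rho_N\to0$ and $\sqrt N\rho_N\to\infty$. Let $q_\alpha$ be the $(1-\alpha)$-quantile of $\Lambda$.

**Theorem 3.** *(a) For every $B$, with the second infimum taken over all transformations,*
$$\liminf_{N\to\infty}\ \inf_{P\in\mathcal P(B)}\ \inf_H\ \mathbb P\big(H(\theta_P(s))\subset C_N(s;\hat q)\text{ for all }s\in S\big)\ge1-\alpha .$$

*(b) Fix $H$ and $P\in\mathcal P$ with $\mathcal N\ne\emptyset$. Then $\hat q\le q_\alpha+o_P(1)$ along every sequence $P_N\to P$, and $\hat q\to q_\alpha$ in probability under $P$.*

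*(c) In the setting of (b), the coverage tends to exactly $1-\alpha$ along every sequence $P_N\to P$ with $T_N\rightsquigarrow\Lambda$, in particular in cases (b) and (c) of Theorem 2.*

*Proof.* If (a) failed, it would fail along a subsequence of laws converging to some $P\in\mathcal P(B)$. Theorem 1 with $Z=Z_P$ and Lemma 2 rule this out, because the bound in Theorem 1 does not depend on $H$.

For (b), note that $q_\alpha\ge\Phi^{-1}(1-\alpha)>0$. For $\varepsilon>0$, choose $\rho$ such that $\mathbb P(\Lambda_{\mathcal N_\rho(\theta_P)}(Z_P)\le q_\alpha+\varepsilon)>1-\alpha$. With probability tending to one, $\mathcal N_{\rho_N}(\hat\theta_N)\subset\mathcal N_\rho(\theta_P)$. Since $\hat\Delta_N\to0$, it follows that $\hat q\le q_\alpha+\varepsilon$ with probability tending to one. Under $P$ itself, (2) also gives $\mathcal N\subset\operatorname{cl}\mathcal N_{\rho_N}(\hat\theta_N)$ with probability tending to one, so $\hat q\ge q_\alpha-o_P(1)$.

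In (c), part (a) bounds the limiting coverage from below. Part (b) bounds it from above by $\mathbb P(\Lambda\le q_\alpha+\varepsilon)$ for every $\varepsilon>0$. ∎

### 3.4 A Local Asymptotic Minimax Theorem

Theorem 2(b) shows that the critical value in (1) cannot be lowered uniformly near $P$. It leaves open whether confidence sets of another form do better. Since the labels carry no metric, we measure precision by how far the level set of a reported label can be from the true parameter.

A *procedure* is any data-dependent, possibly randomized, family of label sets $C(s)$ for which the events $\{h\in C(s)\}$ are measurable. Under $P_N$, it *succeeds at resolution $r$* on the event
$$E_N(r)=\Big\{H(\theta_N(s))\subset C(s)\subset\big\{h:\sqrt N\,d_{\Sigma_{P_N}(s)}(\theta_N(s),M_h)\le r\big\}\ \text{ for all }s\in S\Big\}.$$
For smooth real $H$ with nonvanishing gradient, this says to first order that the band covers the true function and stays within $r$ standard errors of it. In testing language, no true hypothesis is rejected and every hypothesis at distance more than $r/\sqrt N$ is rejected.

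**Theorem 4.** *Let $H$ be any transformation, $P\in\mathcal P$ and $r>0$.*

*(a) For the procedure $C_N(\cdot\,;r/2)$ and every sequence $P_N\to P$,*
$$\liminf_{N\to\infty}\mathbb P(E_N(r))\ge\mathbb P(\Lambda^\pm\le r/2).$$

*(b) Assume that $S$ has no isolated points. For every sequence of procedures, even one that depends on $P$, there is a sequence $P_N\to P$ such that*
$$\limsup_{N\to\infty}\mathbb P(E_N(r))\le\mathbb P(\Lambda^\pm\le r/2).$$
*It can be chosen to satisfy the moment bound in Theorem 2(b).*

*Proof.* (a) Put $A_N=\mathcal N_{2\rho_N/3}(\theta_N)$, and let $q$ range over a fixed bounded interval. For $h\in C_N(s;q)$, apply Lemma 1(a) with $y=\hat\theta_N(s)$ and $w=\theta_N(s)-\hat\theta_N(s)$. The points $z$ that occur are within $O_P(N^{-1/2})$ of $\theta_N(s)$, uniformly in $s$, $h$ and $q$. Together with (2), this shows that with probability tending to one
$$T_N\le\Lambda_{A_N}(|Z_N|),\qquad \sup_s\sup_{h\in C_N(s;q)}\sqrt N\,d_{\hat\Sigma_N(s)}(\theta_N(s),M_h)\le q+\Lambda_{A_N}(|Z_N|).\tag{5}$$
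Replacing $\hat\Sigma_N$ by $\Sigma_{P_N}$ changes all distances by a factor $1+o_P(1)$. As in Theorem 2(a), $\Lambda_{A_N}(|Z_N|)\le\Lambda_{\mathcal N}(|Z_N|)+o_P(1)$. Taking $q=r/2$, the limit inferior is at least $\mathbb P(\Lambda^\pm<r/2)$. By continuity this equals the stated bound.

(b) We may assume $\mathcal N\neq\emptyset$. Fix $\varepsilon>0$. The order of the following choices matters.

*Step 1: a finite Gaussian problem.* Choose $(s_j,v_j)\in\mathcal N$, $j\le J$, such that
$$\mathbb P\big(\max_j|Z_P(s_j,v_j)|\le r/2\big)\le\mathbb P(\Lambda^\pm\le r/2)+\varepsilon .$$
The variables $W_j$ of Lemma 3 have the same covariance matrix as the $Z_P(s_j,v_j)$. Truncate the $W_j$ at a high level and centre them. Let the components of $f$ be an orthonormal basis in $L^2(P)$ of the span of the resulting variables. Then $f$ is bounded and centred, and $|b_j|\le1$. As the truncation level grows, $\langle b_j,b_k\rangle\to\mathbb E_PW_jW_k$.

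Let $b$ be the matrix with rows $b_j$, and let $\zeta$ be a standard normal vector in $\mathbb R^L$. We fix the truncation level so that
$$\mathbb P(\|b\zeta\|_\infty\le r/2)\le\mathbb P(\Lambda^\pm\le r/2)+2\varepsilon .$$
Lemma 4 in the appendix now gives $\eta\in(0,\varepsilon)$ and probability weights $\pi_t$ on a finite set $\mathcal T\subset\mathbb R^L$ such that
$$\mathbb E\max_{A\in\mathcal A}\sum_{t\in A}\pi_t\,e^{\langle t,\zeta\rangle-|t|^2/2}\le\mathbb P(\Lambda^\pm\le r/2)+3\varepsilon .\tag{6}$$
Here $\mathcal A$ is the family of subsets $A\subset\mathcal T$ with $\|b(t-t')\|_\infty\le r+\eta$ for all $t,t'\in A$.

*Step 2: success locates $t$.* Apply Lemma 3 with these data and tolerance $\eta$. For $t\in\mathcal T$, let $D_t$ be the measurable event on which, for every $j$,

- $h_j\in C(s_{j,t})$, and
- $h_j\notin C(s_{j,t'})$ for all $t'\in\mathcal T$ with $\langle b_j,t-t'\rangle>r+\eta$.

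For large $N$, properties (ii) and (iii) show that success under $Q_{N,t}$ implies $D_t$.

Suppose that $D_t$ and $D_{t'}$ both occur. Then $h_j\in C(s_{j,t'})$ by $D_{t'}$, so $\langle b_j,t-t'\rangle\le r+\eta$ by $D_t$. The same holds with $t$ and $t'$ exchanged. Hence, for every outcome, the set $\{t:D_t\text{ occurs}\}$ belongs to $\mathcal A$.

*Step 3: the Bayes bound.* The map $\Psi_N$ does not depend on $t$. So we can apply the procedure to $\Psi_N(X_1),\dots,\Psi_N(X_N)$ with $X_i\sim P$, and reweight by
$$L_{N,t}=\prod_{i=1}^N\big(1+N^{-1/2}\langle t,f(X_i)\rangle\big).$$
Step 2 gives
$$\sum_t\pi_t\,\mathbb P_{Q_{N,t}}(D_t)=\mathbb E_P\sum_t\pi_tL_{N,t}\mathbf 1_{D_t}\le\mathbb E_P\max_{A\in\mathcal A}\sum_{t\in A}\pi_tL_{N,t}.$$
The function $f$ is bounded and centred with identity covariance. Hence $(L_{N,t})_t$ converges jointly in law to $(e^{\langle t,\zeta\rangle-|t|^2/2})_t$. Also $\mathbb E_PL_{N,t}^2\le e^{|t|^2}$, so the right side converges to the left side of (6).

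It follows that for all large $N$ some $Q_{N,t}$ has success probability at most $\mathbb P(\Lambda^\pm\le r/2)+4\varepsilon$. This law satisfies Lemma 3(i) with tolerance $\varepsilon$. Taking $\varepsilon=1/k$ and diagonalizing as in Theorem 2(b) completes the proof. ∎

Let $q_\alpha^\pm$ be the $(1-\alpha)$-quantile of $\Lambda^\pm$. Let $\hat q^\pm$ be defined like $\hat q$, with $|Z_N^g|$ in place of $Z_N^g$.

**Corollary 1.** *Assume that $S$ has no isolated points, $P\in\mathcal P$ and $\mathcal N\ne\emptyset$. If $r>2q_\alpha^\pm$, the procedure $C_N(\cdot\,;\hat q^\pm)$ satisfies $\liminf_N\mathbb P(E_N(r))\ge1-\alpha$ along every sequence $P_N\to P$. If $r<2q^\pm_\alpha$, no sequence of procedures has this property.*

*Proof.* The second claim is Theorem 4(b). For the first, note that $\Lambda_A(|Z_N|)=\Lambda_{A'}(Z_N)$, where $A'$ is $A$ together with its image under $v\mapsto-v$. The proofs of Theorem 1 and Theorem 3(b) apply to these symmetrized sets. They show that $\hat q^\pm\le q^\pm_\alpha+o_P(1)$, and that $\Lambda_{A_N}(|Z_N|)\le\hat q^\pm$ with probability at least $1-\alpha-o(1)$. Now use (5) with $q=\hat q^\pm$. ∎

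## 4 Examples of Normal Cone Residuals

**Smooth transformations.** Let $H$ be real and $C^1$ on an open set containing $\theta_P(S)$. By Lemma 5 in the appendix, the normal cone residuals that enter $\hat q$ can be taken to be the standardized delta residuals of [27], with both signs. The only change is that the gradient is evaluated at all noncritical points within $\rho_N$ of $\hat\theta_N(s)$. In particular $\hat q=\hat q^\pm$ once these neighbourhoods lie in the domain of $H$.

If $\nabla H$ does not vanish on $\theta_P(S)$, then $\mathcal N=\mathcal N^0$ consists of the pairs $(s,\pm\nabla H/|\nabla H|)$ with the gradient taken at $\theta_P(s)$. The endpoints of (1) then agree with those of the delta method band up to $o_P(N^{-1/2})$. Thus nothing is lost to first order in the regular case.

**$R^2$ processes.** Let $X=(V,W)$ consist of a response $V$ and $k$ covariates $W$, which may be constant in $s$. Let $m$ contain all monomials of degrees one and two. Then
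$$R^2=H(\theta)=c^T\Gamma^{-1}c/\sigma^2,$$
where $c=\operatorname{Cov}[W,V]$, $\Gamma=\operatorname{Cov}[W]$ and $\sigma^2=\operatorname{Var}[V]$ are smooth functions of $\theta$. Put $S_0=\{s:c(\theta_P(s))=0\}$.

**Proposition 1.** *For every $P\in\mathcal P$, the band $C_N(\cdot\,;\hat q)$ for $R^2$ has limiting coverage exactly $1-\alpha$, whatever the set $S_0$. Moreover*
$$\Lambda=\max\Big\{\sup_{s\notin S_0}\frac{|\tilde G(s)|}{\operatorname{Var}[\tilde G(s)]^{1/2}},\ \sup_{s\in S_0}\chi(s)\Big\}.$$
*Here $\tilde G=\mathrm dH_{\theta_P}G_P$, and $\chi(s)$ is the Mahalanobis norm of the $k$-vector $\mathrm dc_{\theta_P(s)}G_P(s)$.*

*Proof.* The map $c$ is a submersion, and $\nabla H\ne0$ wherever $c\neq0$. The level set $\{H=0\}=\{c=0\}$ is a manifold whose normals are the unit vectors in the row space of $\mathrm dc$. Near this manifold,
$$\nabla H=2\sigma^{-2}\,\mathrm dc^T\,\Gamma^{-1}c+O(|c|^2).$$
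So every limit of normalized gradients lies in that row space, and $\mathcal N=\mathcal N^0\neq\emptyset$. Maximizing $Z_P(s,\cdot)$ over the row space gives $\chi(s)$. Apply Theorems 2(c) and 3(c). ∎

The delta method band behaves very differently. Its endpoints are $H(\hat\theta_N(s))\pm q_N\,\widehat{se}(s)$, where $\widehat{se}$ is computed from the delta residuals.

**Proposition 2.** *Let $k=1$, $S=[0,1]$ and $P\in\mathcal P$. Suppose that $c(\theta_P(\cdot))$ takes both signs and has finitely many zeros. Then, for any finite critical values $q_N$, the coverage of the delta method band for $R^2$ tends to zero.*

*Proof.* With probability tending to one, $c(\hat\theta_N(\cdot))$ takes both signs and so has a zero $\hat s$. There $H$ and $\nabla H$ both vanish, and the interval is $\{0\}$. Coverage then requires $\hat s\in S_0$. For each of the finitely many $s\in S_0$, the variable $\sqrt Nc(\hat\theta_N(s))$ has a nondegenerate normal limit. It therefore equals zero with probability tending to zero. ∎

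This does not contradict [27, Theorem 4], whose quantile is defined only when $\operatorname{Var}[\tilde G(s)]>0$.

**Products.** Let $m(x)=x\in\mathbb R^2$, $H(y)=y_1y_2$, $\theta_P\equiv0$ and $\Sigma_P\equiv I$. Under $P$ itself, $T_N\rightsquigarrow\max_s\min(|G_{P,1}(s)|,|G_{P,2}(s)|)$. However, the normalized gradients near the origin fill the circle, so $\Lambda=\max_s|G_P(s)|$. If $S$ has no isolated points, Theorem 2(b) shows that calibrating by the limit under $P$ is not locally uniformly valid.

**Excursion sets and winner maps.** Let $H=\mathbf 1\{F\ge a\}$, where $F$ is $C^1$ with nonvanishing gradient, for example Cohen's $d$. Then $\mathcal N$ lies over the contour $\{s:F(\theta_P(s))=a\}$, and $\Lambda$ is the standardized supremum over this contour familiar from [25, 7].

Next let $\theta(s)$ collect the means of $K$ conditions, and let $H(y)$ be the set of indices at which $y$ is largest. The level sets are closed convex cones. A pair $(s,v)$ lies in $\mathcal N=\mathcal N^0$ exactly when $v$ is supported on $H(\theta_P(s))$, sums to zero and has one negative entry. The confidence sets for the winner map are thus asymptotically exact whenever a tie for the maximum occurs somewhere in $S$, whatever the shape of the tie set.

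## 5 Discussion

For pointwise transformations of moments, first-order simultaneous inference does not depend on differentiability. The limiting normals of the level sets determine the least favourable limit and the minimax constant. The relevant limit is always the supremum of a Gaussian field with unit variance.

The scope of these results has limits. The lower bounds use the full Hölder model with $\gamma\le1$. The deformations in Lemma 3 barely increase the Hölder norm, but they do not preserve bounds on second derivatives or membership in a parametric submodel. Smaller critical values may be possible under such restrictions. At a fixed law for which $\mathcal N^0$ is not dense in $\mathcal N$, the sets can be conservative, as the product example shows. Transformations that mix different locations, such as nonlinear spatial filters, are not covered.

We have not studied the choice of $\rho_N$ or the numerical performance of the bands. Theorem 1 shows that the nonlinearity of $H$ adds nothing to the bound on undercoverage. What remains is the Gaussian and bootstrap approximation of studentized means of monomials, for which [8, 20] provide sharp recent tools. That error can still be substantial for high moments, so the small-sample difficulties with skewness and kurtosis reported in [27] are not resolved here.

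## References

1. T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 1955.
2. I. Andrews and A. Mikusheva. A geometric approach to nonlinear econometric models. *Econometrica* 84, 2016.
3. D. W. K. Andrews and G. Soares. Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* 78, 2010.
4. X. Bei and M. Navjeevan. Inference under first-order degeneracy. arXiv:2602.07377, 2026.
5. R. Beran and P. W. Millar. Asymptotic theory of confidence sets. *Proc. Berkeley Conference in Honor of J. Neyman and J. Kiefer*, Vol. II, 1985.
6. R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *J. Amer. Statist. Assoc.* 89, 1994.
7. A. Bowring, F. Telschow, A. Schwartzman and T. Nichols. Confidence sets for Cohen's d effect size images. *NeuroImage* 226, 2021.
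8. V. Chernozhukov, D. Chetverikov, K. Kato and Y. Koike. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. arXiv:2611.21474, 2026.
9. Q. Chen and Z. Fang. Inference on functionals under first order degeneracy. *J. Econometrics* 210, 2019.
10. V. Chernozhukov, D. Chetverikov and K. Kato. Anti-concentration and honest, adaptive confidence bands. *Ann. Statist.* 42, 2014.
11. H. Chernoff. On the distribution of the likelihood ratio. *Ann. Math. Statist.* 25, 1954.
12. F. H. Clarke and Yu. S. Ledyaev. Mean value inequalities. *Proc. Amer. Math. Soc.* 122, 1994.
13. D. Degras. Simultaneous confidence bands for nonparametric regression with functional data. *Statist. Sinica* 21, 2011.
14. H. Dette, K. Kokot and A. Aue. Functional data analysis in the Banach space of continuous functions. *Ann. Statist.* 48, 2020.
15. M. Drton. Likelihood ratio tests and singularities. *Ann. Statist.* 37, 2009.
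16. L. Dümbgen. On nondifferentiable functions and the bootstrap. *Probab. Theory Related Fields* 95, 1993.
17. Z. Fang and A. Santos. Inference on directionally differentiable functions. *Rev. Econ. Stud.* 86, 2019.
18. H. Hong and J. Li. The numerical delta method. *J. Econometrics* 206, 2018.
19. H. Kaido, F. Molinari and J. Stoye. Confidence intervals for projections of partially identified parameters. *Econometrica* 87, 2019.
20. M. E. Lopes and R. Masini. High-dimensional Gaussian and bootstrap approximation: near $1/\sqrt n$ rates with general covariance. arXiv:2611.17923, 2026.
21. T. Maullin-Sapey, A. Schwartzman and T. Nichols. Spatial confidence regions for combinations of excursion sets in image analysis. arXiv:2201.02743, 2022.
22. T. Maullin-Sapey and F. Telschow. Spatial confidence regions for piecewise continuous processes. arXiv:2511.08216, 2025.
23. A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.
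24. R. T. Rockafellar and R. J-B Wets. *Variational Analysis*. Springer, 1998.
25. M. Sommerfeld, S. Sain and A. Schwartzman. Confidence regions for spatial excursion sets from repeated random field observations, with an application to climate. *J. Amer. Statist. Assoc.* 113, 2018.
26. J. Taylor and K. Worsley. Detecting sparse cone alternatives for Gaussian random fields, with an application to fMRI. *Statist. Sinica* 23, 2013.
27. F. Telschow, S. Davenport and A. Schwartzman. Functional delta residuals and applications to simultaneous confidence bands of moment based statistics. arXiv:2005.10041.
28. F. Telschow, J. Ren and A. Schwartzman. SCoRE sets: a versatile framework for simultaneous inference. arXiv:2302.05139, 2023.
29. F. Telschow and A. Schwartzman. Simultaneous confidence bands for functional data using the Gaussian kinematic formula. *J. Statist. Plann. Inference* 216, 2022.
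30. A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

## A Auxiliary Lemmas

The first lemma is a finite version of the classical Bayes bound for Gaussian shifts [23, Chapter 8]. We prove it because the set $\mathcal T$ must be fixed before the locations $s_{j,t}$ are chosen, independently of any estimator.

**Lemma 4.** *Let $b$ be a $J\times L$ matrix whose rows have norm at most one, let $\zeta$ be standard normal in $\mathbb R^L$, and let $r,\varepsilon>0$. There are $\eta\in(0,\varepsilon)$ and probability weights $\pi_t$ on a finite set $\mathcal T\subset\mathbb R^L$ such that*
$$\mathbb E\max_{A\in\mathcal A}\sum_{t\in A}\pi_te^{\langle t,\zeta\rangle-|t|^2/2}\le\mathbb P(\|b\zeta\|_\infty\le r/2)+\varepsilon,$$
*where $\mathcal A$ consists of the sets $A\subset\mathcal T$ with $\|b(t-t')\|_\infty\le r+\eta$ for all $t,t'\in A$.*

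*Proof.* Let $\tau\sim N(0,\lambda I)$ be independent of $\zeta$. Let $\bar\tau$ be a function of $\tau$ with finitely many values such that $\mathbb P(|\bar\tau-\tau|>\eta)\le\eta$. Take $\pi$ to be the law of $\bar\tau$ and $\mathcal T$ its support.

For $x\in\mathbb R^L$, let $A(x)$ be a measurably chosen maximizer in the display at $\zeta=x$. The left side then equals $\mathbb P(\bar\tau\in A(\bar\tau+\zeta))$. The laws of $(\tau,\bar\tau+\zeta)$ and $(\tau,\tau+\zeta)$ differ by at most $2\eta$ in total variation. The set $bA(x)$ lies in a cube of side $r+\eta$, whose centre we call $a(x)$. So the left side is at most
$$\mathbb P\big(\|b\tau-a(\tau+\zeta)\|_\infty\le r/2+2\eta\big)+3\eta .$$

Given $\tau+\zeta$, the vector $\tau$ is Gaussian with covariance $\kappa^2I$, where $\kappa^2=\lambda/(1+\lambda)$. By Anderson's inequality [1], a centred Gaussian vector gives a centred cube at least as much mass as any of its translates. The last display is therefore at most $\mathbb P(\kappa\|b\zeta\|_\infty\le r/2+2\eta)+3\eta$. Choose $\lambda$ large and $\eta$ small. ∎

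The second lemma identifies the normals of a smooth function. Its proof follows the idea of the multidirectional mean value inequality [12].

**Lemma 5.** *Let $H$ be real and $C^1$ on an open set $U$. Over $U$, the set $\mathcal V$ has the same closure as*
$$\{(z,\pm\nabla H(z)/|\nabla H(z)|):\ z\in U,\ \nabla H(z)\ne0\}.$$

*Proof.* Near a noncritical point the level set is a $C^1$ hypersurface, and its normals are the two stated vectors. It remains to approximate an arbitrary normal $v$ of $M=\{H=H(z)\}$ at $z\in U$.

Fix $a\in(0,1)$ and consider the closed balls $B_t=\{z+t(v+aw):|w|\le1\}$. For $y\in B_t$ we have $\langle v,y-z\rangle\ge(1-a)|y-z|/2$. So for small $t_0$, the balls with $0<t\le t_0$ do not meet $M$. Their union is connected, and after possibly replacing $H$ by $-H$ we may assume $H>H(z)$ on it.

The function $\mu(t)=\min_{B_t}H$ is Lipschitz, and $\mu(t_0)>\mu(0)$. Hence $\mu'(t)>0$ for some $t\in(0,t_0)$. Let $y=z+t(v+aw)$ attain this minimum. Since $\mu(t')\le H(z+t'(v+aw))$ with equality at $t'=t$, we get
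$$\langle\nabla H(y),v+aw\rangle=\mu'(t)>0 .$$
Thus $\nabla H(y)\neq0$, and minimality forces $w=-\nabla H(y)/|\nabla H(y)|$. It follows that $\langle\nabla H(y),v\rangle>a|\nabla H(y)|$. Let $a\uparrow1$ and $t_0\downarrow0$. ∎
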